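# Slack Coupled Constraints in Distributed Generalized Nash Equilibrium Seeking: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly the edge-based algorithms DPDP_GNE and ASY_DPDP_GNE of Li et al. stop charging for a coupled affine inequality that is slack at the equilibrium. The games are strongly monotone and Lipschitz. Let $\Lambda$ be the inverse spectral gap of the network plus a term that compares the initial error with the slack. The standard error-bound analysis gives a worst-case time scale no better than $\Lambda$. We show that the correct exponent is $2/3$. The squared prices of the slack constraints sum to $O(\Lambda^{2/3})$ times the initial squared error, even when other constraints bind. If all coupled constraints are slack, the synchronous algorithm converges linearly. Its time constant is $O(\Lambda^{2/3}+\rho\Lambda)$ plus that of gradient play, where $\rho$ is proportional to the dual step-size. Both results extend in probabilistic form to the asynchronous algorithm, for bounded delays that do not depend on the activated player. For the synchronous algorithm, examples show that the exponent $2/3$ cannot be lowered and that the term $\rho\Lambda$ cannot be removed. A binding constraint, in contrast, can require the full inverse gap on every graph.

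## I. Introduction

Players in a networked game often share capacities without knowing which of them will be exhausted. Distributed algorithms for a generalized Nash equilibrium (GNE) therefore keep a local price for every capacity at every player. When a capacity is slack, the network must route the spare amount to the players who need it and bring all copies of its price to zero.

Li et al. [1] treat coupled inequalities by combining locally projected prices with edge variables. We ask how long their algorithms need to release a slack constraint. In these algorithms the edge flows are driven by differences of cumulative prices. Prices are nonnegative, so cumulative prices can only increase. This one-way motion makes the release faster than diffusion.

### A. Literature Review

Operator-splitting methods for distributed GNE seeking appear in [2], and asynchronous versions built on ARock [3] appear in [1], [4], [5]. The edge splitting used in [1] goes back to [6]. The rate in [1] is $o(1/k)$ for the squared synchronous residual, and no asynchronous rate is given. Recent work [7] proves convergence of a primal-dual scheme without correction steps. Linear rates for other GNE algorithms, under additional assumptions, are given in [8], [9].

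The closest quantitative theory rests on error bounds [6], [10]. Its time constant is the square of the error-bound constant, and this is tight for the primal-dual hybrid gradient method in general [10]. Restarts [11] and Chebyshev acceleration [12] remove the square in related problems by changing the algorithm. Our subject is the unmodified iteration.

Slackness has mostly been used to prove finite termination on strictly feasible linear systems [13] or to identify active sets [14], [15]. We know of no earlier result in which it improves the exponent of the spectral gap.

We borrow three tools. The delay functional comes from [3] and is also used in [1]. The cumulative price is an analogue of the odometer of the divisible sandpile [16]. The averaging argument in Theorem 1 is a standard proof of Nash's inequality [17], applied here in the time variable.

### B. Contribution Statements

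The results hold under Assumptions 1–4 below, which allow all step-sizes admitted in [1].

(1) The prices of the slack constraints obey an $\ell^2$ bound with exponent $2/3$ (Theorem 1). No rank condition on the coupling and no polyhedrality of the local sets is needed.

(2) When all coupled constraints are slack, we obtain an explicit linear rate for the synchronous algorithm (Theorem 2). The asynchronous algorithm inherits it with high probability (Theorem 3). When some constraints bind, the slack ones still contract at the two-thirds rate in the synchronous algorithm, up to the error in the decisions (Corollary 1).

(3) For the synchronous algorithm we construct matching lower bounds. We also show that the price of a slack constraint may stay positive forever (Theorem 4).

### C. Organization

Section II describes the game and Section III the algorithms. Section IV gives the upper bounds, Section V the worst-case instances, and Section VI concludes. Longer proofs are in the appendices.

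### D. Notations

We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and product. The neighbors of player $i$ form the set $\mathcal N_i$. The step-sizes $\tau_i$, $\sigma_i$ and $\kappa_{ij}=\kappa_{ji}$ are positive, and $\Gamma,\Sigma$ are the block diagonal matrices of the $\tau_i,\sigma_i$.

A state $U=(x,u,y)$ has blocks $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^q$, and $y_{ij}\in\mathbb R^q$ for $j\in\mathcal N_i$. States and their parts carry the norm
$$\|U\|^2=\sum_i\Big(\frac{|x_i|^2}{\tau_i}+\frac{|u_i|^2}{\sigma_i}+\sum_{j\in\mathcal N_i}\frac{|y_{ij}|^2}{\kappa_{ij}}\Big),$$
with inner product $\langle\cdot,\cdot\rangle$. Define
$$(Py)_{ij}=\tfrac12(y_{ij}-y_{ji}),\quad (Jv)_{ij}=\kappa_{ij}v_i,\quad G=PJ,\quad(\operatorname{div}y)_i=\sum_{j\in\mathcal N_i}y_{ij}.$$
Here $P$ is an orthogonal projector, and $\langle Jv,y\rangle=v\cdot\operatorname{div}y$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the number $\alpha$ in Assumption 3.

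## II. Game Formulation and Development

Each of $m\ge2$ players solves
$$\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{subject to}\quad\sum_jA_jx_j\le\sum_jb_j\in\mathbb R^q.$$
Let $F=\operatorname{col}\{\nabla_{x_i}f_i\}$, $A=\operatorname{blkdiag}\{A_i\}$, $b=\operatorname{col}\{b_i\}$ and $\Omega=\prod_i\Omega_i$.

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. The map $F$ is $\mu$-strongly monotone and $L_F$-Lipschitz on the whole space. The variational GNE $x^*$ exists and has a Lagrange multiplier, as it does under Slater's condition.

**Assumption 2.** The communication graph is undirected and connected.

### A. Local Equilibrium Condition

Put $y_{ij}=E_{ij}w_{(i,j),i}$ in the notation of [1]. The local equilibrium condition of [1, Lemma 2] becomes
$$0\in F(x)+A^{\mathrm T}u+N_\Omega(x),\quad Gu=0,\quad y=Py,\quad 0\le u\perp s:=b-Ax+\operatorname{div}y\ge0.\tag{1}$$
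Let $\mathcal Z$ be its solution set. Summing the local slacks $s_i$ shows that $x=x^*$ and that the common value of the $u_i$ is a multiplier.

Conversely, on a connected graph every zero-sum vector is the divergence of an antisymmetric flow. Hence any multiplier, together with any nonnegative division of the total slack, occurs in $\mathcal Z$. The set $\mathcal Z$ is nonempty, closed and convex.

### B. Slack Constraints

Let $\delta_l=\sum_i(b_i-A_ix_i^*)_l$ and $\mathcal S=\{l:\delta_l>0\}$. In Section IV we suppose $\mathcal S\neq\emptyset$ and put $\delta=\min_{l\in\mathcal S}\delta_l$. The prices indexed by $\mathcal S$ vanish on $\mathcal Z$.

Put $M=\sum_i\sigma_i^{-1}$. Call a point of $\mathcal Z$ *balanced* if $s_{i,l}=\delta_l/(\sigma_iM)$ for all $i$ and all $l\in\mathcal S$. Let $U^\circ$ be the balanced point nearest to the initial state $U_0$, and let $R=\|U_0-U^\circ\|$.

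The spectral gap $\lambda$ is the largest number such that
$$\|Gv\|^2=\sum_{\text{edges }\{i,j\}}\frac{\kappa_{ij}}2|v_i-v_j|^2\ \ge\ \lambda\min_{t\in\mathbb R}\|v-t\mathbf 1\|^2\qquad(v\in\mathbb R^m).$$
Our estimates use the quantities
$$\Lambda=\frac1\lambda+\frac{MR^2}{\delta^2},\qquad\rho=\frac{\max_i\sigma_i|A_i|^2}{\mu},\qquad\Theta=\Lambda^{2/3}+\rho\Lambda+\frac1{\mu\tau_{\min}}.$$

**Remark 1.** Consider one slack constraint, $\sigma_i\equiv\sigma$, and the start $u_0=0$, $y_0=0$. Let the numbers $\zeta_i=b_i-A_ix_i^*$ have mean $\bar\zeta>0$ and variance $\operatorname{Var}\zeta$. The flow of the form $Gv$ with divergence $\bar\zeta\mathbf 1-\zeta$ has squared norm at most $\sigma m\operatorname{Var}\zeta/\lambda$. Therefore
$$\Lambda\le\frac1\lambda\Big(1+\frac{\operatorname{Var}\zeta}{\bar\zeta^2}\Big)+\frac{\|x_0-x^*\|^2}{\sigma m\bar\zeta^2}.$$
With bounded data and a fixed margin per player, this is $O(1/\lambda+1/\sigma)$.

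## III. Distributed Algorithms for Seeking GNE

### A. Synchronous Algorithm

From a state $U$, the algorithm of [1] forms the prediction $\bar U=(\bar x,\bar u,\bar y)$ by
$$\bar y=Py+Gu,\qquad\bar u=[u+\Sigma(Ax-b-\operatorname{div}\bar y)]_+,\qquad\bar x=\mathcal P_\Omega\big(x-\Gamma(F(x)+A^{\mathrm T}\bar u)\big).$$
It then applies the correction
$$TU=\big(\bar x,\ \bar u+\Sigma A(\bar x-x),\ \bar y+J(\bar u-u)\big).$$
DPDP_GNE is the iteration $U_{k+1}=TU_k$. Its fixed points are the points of $\mathcal Z$.

Write $D(U)=TU-U$ and $s(U)=\Sigma^{-1}(\bar u-u)-Ax+b+\operatorname{div}\bar y$. On $\mathcal Z$, the vector $s(U)$ is the slack in (1). The definitions give
$$s(U)\ge0,\qquad s(U)\cdot\bar u=0,\qquad P\,D(U)_y=G\bar u.\tag{2}$$

**Assumption 3.** For some $\alpha\in(0,1)$ and every $i$,
$$\sigma_i\sum_{j\in\mathcal N_i}\kappa_{ij}\le1-\alpha,\qquad\tau_i\Big(\frac{L_F^2}{2\mu}+\sigma_i|A_i|^2\Big)\le1-\alpha.$$

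This follows from [1, Assumption 5] with $\alpha=\min_i\alpha_i$. It implies $\|Gv\|\le\|Jv\|\le\|v\|$, so $\Lambda\ge1$. It also implies $\mu\tau_i\le2$.

### B. Asynchronous Algorithm

Let $D^i$ retain the blocks $x_i,u_i,(y_{ij})_j$ of $D$ and set the others to zero. From a deterministic $U_0$, consider
$$U_{k+1}=U_k+\Delta_k,\qquad\Delta_k=\sum_{i\in I_k}\frac h{p_i}D^i(\hat U_k).\tag{3}$$
Here $I_k$ is the random set of active players and $\hat U_k$ is an outdated state. We set $U_k=U_0$ for $k<0$. The expectation $\mathbb E_k$ is conditional on the past, including $\hat U_k$.

**Assumption 4.** Each coordinate of $\hat U_k$ is taken from one of $U_k,\dots,U_{k-\varepsilon}$. Given the past and $\hat U_k$, player $i$ is active with probability $p_i$. With $p=\min_ip_i>0$, the number $h>0$ satisfies $h(1/p+2\varepsilon/\sqrt p)\le1$.

ASY_DPDP_GNE is the case $|I_k|=1$, $h=\eta/m$. The condition on $\eta$ in [1, Theorem 2] implies our condition on $h$.

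The *synchronous case* is $p=1$, $\varepsilon=0$, $h\in(0,1]$. It reduces to DPDP_GNE when $h=1$.

## IV. Convergence Results

Assumptions 1–4 hold throughout this section. Let $\bar U_k$ be the prediction from $\hat U_k$, and put
$$D_k=D(\hat U_k),\qquad r_k=\|\bar U_k-\hat U_k\|,\qquad d_k=\operatorname{dist}(U_k,\mathcal Z).$$
Let $v_k\ge0$ be the part of $\bar u_k$ indexed by $\mathcal S$.

### A. Prices of Slack Constraints

The first two lemmas refine the descent estimates of [1] by keeping the complementarity term.

**Lemma 1.** For any states $U,U'$, let $r=\|(\bar U-U)-(\bar U'-U')\|$. Then $\|D(U)-D(U')\|\le2r$ and
$$\|TU-TU'\|^2+\tfrac\alpha2r^2+\alpha\mu|x-x'|^2+2s(U')\cdot\bar u\le\|U-U'\|^2.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $H_k=\sqrt p\sum_{t=1}^{\varepsilon}(\varepsilon+1-t)\|\Delta_{k-t}\|^2$. For $U^*\in\mathcal Z$, put $\Psi_k=\|U_k-U^*\|^2+H_k$. Then
$$\mathbb E_k\Psi_{k+1}+h\big(\tfrac\alpha2r_k^2+\alpha\mu|\hat x_k-x^*|^2+2s(U^*)\cdot\bar u_k\big)\le\Psi_k,\tag{4}$$
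$$(1+2\varepsilon\sqrt p)\,\mathbb E_k\|\Delta_k\|^2\le h\|D_k\|^2\le4hr_k^2.\tag{5}$$

*Proof.* See Appendix B. ∎

Taking $U^*$ nearest to $U_0$ and summing gives
$$\sum_k\mathbb E\big(hr_k^2+h\|D_k\|^2+\|\Delta_k\|^2+h\mu|\hat x_k-x^*|^2\big)\le Cd_0^2.\tag{6}$$

**Lemma 3.** The cumulative price $\phi=h\sum_{k\ge0}v_k$ satisfies $\mathbb E\|\phi\|\le C\sqrt\Lambda\,d_0$.

*Proof.* See Appendix C. ∎

Thus the prices are nonnegative, have a bounded sum, and vary slowly by (6). These three facts produce the exponent.

**Theorem 1.** Let Assumptions 1–4 hold and $\mathcal S\ne\emptyset$. Then
$$\mathbb E\Big(h\sum_{k\ge0}\|v_k\|^2\Big)^{1/2}\le C\Lambda^{1/3}d_0.$$
In particular, DPDP_GNE satisfies $\sum_k\|v_k\|^2\le C\Lambda^{2/3}d_0^2$.

*Proof.* Let $K=\lceil\Lambda^{1/3}/h\rceil$, so that $1\le\Lambda^{1/3}\le Kh\le2\Lambda^{1/3}$. Put $\tilde v_k=K^{-1}\sum_{j=0}^{K-1}v_{k+j}$. Nonnegativity gives, entrywise, $0\le\tilde v_k\le\phi/(Kh)$ and $h\sum_k\tilde v_k\le\phi$. Hence
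$$h\sum_k\|\tilde v_k\|^2\le\frac{\|\phi\|^2}{Kh}.\tag{7}$$

For a random sequence write $\|a\|_*^2=h\sum_{k\ge0}\mathbb E\|a_k\|^2$. Since $\mathbb E_k\|\Delta_k\|^2\le h^2\|D_k\|^2/p$, Assumption 4 and (6) give
$$\|\hat U-U\|_*\le\varepsilon\|\Delta\|_*\le\varepsilon hp^{-1/2}\|D\|_*\le Cd_0.$$
By (6) again, $\|\bar U-U\|_*\le Cd_0$.

Split each $\Delta_k$ into $hD_k$ and a martingale difference. For $0\le j<K$ this gives
$$\|U_{\cdot+j}-U\|_*\le jh\|D\|_*+\Big(jh\sum_k\mathbb E\|\Delta_k\|^2\Big)^{1/2}\le CKh\,d_0.$$
Therefore $\|v-\tilde v\|_*\le\max_{j<K}\|\bar U_{\cdot+j}-\bar U\|_*\le CKh\,d_0$.

By (7), Lemma 3 and Jensen's inequality, the quantity to be bounded is at most
$$C\Big(\sqrt{\Lambda/(Kh)}+Kh\Big)d_0\le C\Lambda^{1/3}d_0.\qquad∎$$

### B. Convergence of DPDP_GNE

Small prices do not yet show that the flows have settled. To control the flows, we test the price update against the sum of all future prices.

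**Theorem 2.** Let Assumptions 1–3 hold, and let all coupled constraints be slack at $x^*$. In the synchronous case, $U_k$ converges to some $U_\infty\in\mathcal Z$, and
$$\|U_k-U_\infty\|\le4d_0\exp(-chk/\Theta).$$

*Proof.* By (4), the distance to each point of $\mathcal Z$ is nonincreasing and $r_k\to0$. Every cluster point is thus a fixed point, and $U_k\to U_\infty=(x^*,0,y_\infty)$. The error $e_k=\|U_k-U_\infty\|$ is nonincreasing and satisfies $d_k\le e_k\le2d_k$. Also $\|U_k-U^\circ\|\le R$, so restarting at $U_k$ does not increase $\Lambda$.

*Step 1: future prices.* Let $\psi_k=h\sum_{j\ge k}\bar u_j\ge0$ and $s_\infty=s(U_\infty)$. Lemma 3, identity (2), and the sum of (4) from time $k$ give, respectively,
$$\|\psi_k\|\le C\sqrt\Lambda\,e_k,\qquad y_\infty=Py_k+G\psi_k,\qquad s_\infty\cdot\psi_k\le\tfrac12e_k^2.\tag{8}$$
Thus $e_k^2=\|G\psi_k\|^2+z_k^2$, where
$$z_k^2=\|x_k-x^*\|^2+\|u_k\|^2+\|y_k-Py_k\|^2.$$

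*Step 2: summable terms.* Put $a_k=\Sigma A(\bar x_k-x^*)$. We have
$$\|u_k\|\le\|\bar u_k\|+r_k,\qquad\|y_k-Py_k\|\le r_k,\qquad\|a_k\|^2\le2\rho\big(\mu|x_k-x^*|^2+2r_k^2\big).$$
The middle bound holds because $\bar y_k$ is antisymmetric. Theorem 1 and (6) now yield
$$h\sum_k\big(\|\bar u_k\|^2+z_k^2+\Lambda\|a_k\|^2\big)\le C\Theta d_0^2.\tag{9}$$

*Step 3: the test.* Since $s(U_k)\ge0$ and $\bar y_k=y_\infty-G(\psi_k-u_k)$, we have entrywise
$$h^{-1}(u_{k+1}-u_k)\ge a_k-\Sigma s_\infty+\Sigma\operatorname{div}G(\psi_k-u_k).$$
Take the inner product with $\psi_k\ge0$. By (8) and Young's inequality,
$$\begin{aligned}h^{-1}\langle\psi_k,u_{k+1}-u_k\rangle&\ge-C\sqrt\Lambda\,e_k\|a_k\|-\tfrac12e_k^2+(e_k^2-z_k^2)-e_kz_k\\&\ge\tfrac14e_k^2-C\big(z_k^2+\Lambda\|a_k\|^2\big).\end{aligned}$$
Summation by parts, (8) and (9) give
$$\sum_{k<N}\langle\psi_k,u_{k+1}-u_k\rangle=\langle\psi_N,u_N\rangle-\langle\psi_0,u_0\rangle+h\sum_{k<N}\langle\bar u_k,u_{k+1}\rangle\le C\Theta d_0^2.$$
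Hence $h\sum_ke_k^2\le C\Theta d_0^2$. By monotonicity, $d_N\le e_N\le d_0/2$ for $N=\lceil C\Theta/h\rceil$. Restarting every $N$ steps proves the claim. ∎

Now allow binding constraints. Let $d_k^{\mathcal S}$ be the distance from the $\mathcal S$-part of $(u_k,y_k)$ to the set of $\mathcal S$-parts of points of $\mathcal Z$. Let $\ell_k$ be the norm of the $\mathcal S$-part of $\Sigma A(x_k-x^*)$.

**Corollary 1.** Let Assumptions 1–3 hold and $\mathcal S\neq\emptyset$. With $N=\lceil C\Lambda^{2/3}\rceil$, DPDP_GNE satisfies
$$d^{\mathcal S}_{k+N}\le\tfrac12d^{\mathcal S}_k+4\sum_{j=k}^{k+N}\ell_j\qquad(k\ge0).$$

*Proof.* Consider the auxiliary game with $\Omega_i=\{0\}$, $F=\mathrm{Id}$, $\tau_i=1-\alpha$, zero coupling matrices, and right-hand sides $(b_i-A_ix_i^*)_{\mathcal S}$. Start it at the $\mathcal S$-part of $(u_k,y_k)$. Its constraints are all slack, its $\rho$ is zero, and its $\Lambda$ is at most the original one. By Theorem 2 it halves the distance in $N$ steps.

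Applied to the true $\mathcal S$-part at time $j$, the auxiliary update differs from the true update by at most $3\ell_j+\ell_{j+1}$. The auxiliary map is nonexpansive by Lemma 1, so the total deviation is at most the sum of these errors. ∎

### C. Convergence of ASY_DPDP_GNE

**Theorem 3.** Let Assumptions 1–4 hold, and let all coupled constraints be slack at $x^*$. For every $\beta\in(0,1)$ there is an event $\mathcal A$ of probability at least $1-\beta$ such that
$$\mathbb E\big[d_k^2\mathbf 1_{\mathcal A}\big]\le2d_0^2\exp(-c\beta hk/\Theta)\qquad(k\ge0).$$

*Proof.* See Appendix D. ∎

The delays and activation probabilities enter this rate only through the admissible value of $h$.

### D. Discussions

*1) Comparison with error bounds.* An estimate $\operatorname{dist}(U,\mathcal Z)\le\gamma\|D(U)\|$, combined with Lemma 1, gives the time constant $O(\gamma^2)$. This is the mechanism of [6], [10]. On the instances of Theorem 4(i), such an estimate near $\mathcal Z$ requires $\gamma^2\ge c/\lambda$ (Appendix E). Theorem 2 gives $O(\lambda^{-2/3})$ on the same instances.

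*2) Step-sizes.* Scaling all $\sigma_i$ down and all $\kappa_{ij}$ up by a common factor leaves $\lambda$ unchanged and reduces $\rho$. In the setting of Remark 1, with $\mu$ and $\tau_{\min}$ bounded below, this gives $\Theta=O(\lambda^{-2/3})$ throughout the range $\lambda\le\sigma\le\lambda^{1/3}$. Theorem 1 and Corollary 1 do not require $\rho$ to be small.

## V. Performance Evaluation

We evaluate the bounds analytically, on explicit instances.

**Theorem 4.** The following hold for DPDP_GNE with one coupled constraint and suitable initial states.

(i) There are instances with a slack constraint, $\alpha=1/4$, equal edge step-sizes and arbitrarily small $\lambda$, for which $\Lambda\le C/\lambda$, $\Theta\le C\lambda^{-2/3}$, and
$$\min\{\|\bar u_k\|,\,d_k\}\ge c\,d_0>0\qquad\text{for all }k\le c\lambda^{-2/3}.$$

(ii) Let $0<\rho\le1/16$ and $0<\lambda\le\rho^2/4$. There is a two-player instance with these parameters, a slack constraint, $\alpha=1/4$, $\mu\tau_{\min}=1$ and $\Lambda\le3/\lambda$. In it, the first player's price is $a(1-t)^k$ with $a>0$ and $0<t<\lambda/\rho$.

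(iii) For every connected graph and all admissible $\sigma_i,\kappa_{ij}$, there is a game with a binding constraint for which $d_k^2\ge(1-\lambda)^{k+1}d_0^2>0$ for all $k$.

*Proof.* See Appendix E. ∎

Part (i) shows that the exponent in Theorems 1 and 2 is optimal. The instance is a pulse of prices that travels through a layered network. Informally, a pulse of width $W$ is smoothed out in time $W^2$ and converted into local slack in time $1/(\lambda W)$. The two times agree at $W=\lambda^{-1/3}$.

Part (ii) shows that the term $\rho\Lambda$ is needed, and that a slack constraint can carry a positive price at every iteration. Part (iii) shows that slackness is essential.

## VI. Conclusion

For the synchronous algorithm of [1], the worst-case cumulative squared price of the slack constraints grows like $\Lambda^{2/3}$. The same exponent governs linear convergence when all constraints are slack and the other two terms of $\Theta$ do not dominate. The upper bounds survive random activations and bounded delays in the model of [1]. Our lower bounds concern the synchronous algorithm and use nonzero initial prices. We have not determined the sharp exponent for zero initial prices and flows, or for Poisson activations.

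## Appendices

### A. Proof of Lemma 1

Write $(\xi,\upsilon,\omega)=(\bar U-U)-(\bar U'-U')$ and $(X,V,Y)=\bar U-\bar U'$. Then
$$E:=D(U)-D(U')=(\xi,\ \upsilon+\Sigma A\xi,\ \omega+J\upsilon).$$
Assumption 3 gives $\|E\|\le2r$.

Monotonicity of $N_\Omega$, the complementarity in (2), and the identity $\bar y=P(y+Ju)$ give, in turn,
$$\begin{aligned}\langle\xi,X\rangle&\le-(F(x)-F(x'))\cdot X-V\cdot AX,\\
\langle\upsilon+\Sigma A\xi,V\rangle&\le V\cdot AX-V\cdot\operatorname{div}Y-s(U')\cdot\bar u,\\
\langle\omega+J\upsilon,Y\rangle&=V\cdot\operatorname{div}Y.\end{aligned}$$
Add these and use $X=x-x'+\xi$. Assumption 1 and Young's inequality yield
$$2\langle E,\bar U-\bar U'\rangle\le-2s(U')\cdot\bar u-\alpha\mu|x-x'|^2+\frac{L_F^2|\xi|^2}{(2-\alpha)\mu}.$$
Expanding the square gives
$$\|TU-TU'\|^2-\|U-U'\|^2=2\langle E,\bar U-\bar U'\rangle+\|\Sigma A\xi\|^2+\|J\upsilon\|^2-r^2.$$
Finally, Assumption 3 gives $\|J\upsilon\|^2\le(1-\alpha)\|\upsilon\|^2$ and
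$$\|\Sigma A\xi\|^2+\frac{L_F^2|\xi|^2}{(2-\alpha)\mu}\le\frac{1-\alpha}{1-\alpha/2}\|\xi\|^2\le\Big(1-\frac\alpha2\Big)\|\xi\|^2.$$
Combining these estimates proves the lemma. ∎

### B. Proof of Lemma 2

The players' blocks are orthogonal. Hence $\mathbb E_k\Delta_k=hD_k$ and $\mathbb E_k\|\Delta_k\|^2\le h^2\|D_k\|^2/p$. With Assumption 4 and Lemma 1, this proves (5).

Let $B_k$ be the bracket in (4). Lemma 1 at $(\hat U_k,U^*)$ reads
$$2\langle\hat U_k-U^*,D_k\rangle\le-\|D_k\|^2-B_k.$$
Since $\|U_k-\hat U_k\|\le\sum_{t=1}^\varepsilon\|\Delta_{k-t}\|$, we have
$$2h\langle U_k-\hat U_k,D_k\rangle\le\sqrt p\sum_{t=1}^\varepsilon\|\Delta_{k-t}\|^2+\frac{\varepsilon h^2}{\sqrt p}\|D_k\|^2.$$
Also,
$$H_{k+1}-H_k=\sqrt p\Big(\varepsilon\|\Delta_k\|^2-\sum_{t=1}^\varepsilon\|\Delta_{k-t}\|^2\Big).\tag{10}$$
Expanding $\|U_k+\Delta_k-U^*\|^2$ therefore gives
$$\mathbb E_k\Psi_{k+1}-\Psi_k+hB_k\le\big(h^2(1/p+2\varepsilon/\sqrt p)-h\big)\|D_k\|^2\le0.\qquad∎$$

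### C. Proof of Lemma 3

If $d_0=0$, the sequence is constant and $\phi=0$. Otherwise let $\phi_N=h\sum_{k<N}v_k$, and let $U^*\in\mathcal Z$ be nearest to $U_0$. By (2),
$$\|G\phi_N\|\le\Big\|h\sum_{k<N}D_k\Big\|\le\|U_N-U_0\|+\Big\|\sum_{k<N}(\Delta_k-hD_k)\Big\|.$$
The last sum is a martingale. Thus (4) and (6) give $\mathbb E\|G\phi_N\|\le Cd_0$.

It remains to bound the weighted means $t_l=M^{-1}\sum_i(\phi_N)_{i,l}/\sigma_i\ge0$, for $l\in\mathcal S$. Put $\theta=d_0/R\in(0,1]$ and $U^\theta=(1-\theta)U^*+\theta U^\circ\in\mathcal Z$. Then $\|U_0-U^\theta\|\le2d_0$ and $s(U^\theta)\ge\theta s(U^\circ)$. Summing (4) at $U^\theta$ gives
$$2\theta\delta\,\mathbb E\sum_lt_l\le4d_0^2.$$
By the definition of $\lambda$,
$$\mathbb E\|\phi_N\|\le\frac{\mathbb E\|G\phi_N\|}{\sqrt\lambda}+\sqrt M\,\mathbb E\sum_lt_l\le\Big(\frac C{\sqrt\lambda}+\frac{2\sqrt MR}{\delta}\Big)d_0.$$
Monotone convergence completes the proof. ∎

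### D. Proof of Theorem 3

Let $\Xi_k=d_k^2+H_k$. Applying (4) at the projection of $U_k$ onto $\mathcal Z$ gives
$$\mathbb E_k\Xi_{k+1}+\tfrac12\alpha hr_k^2\le\Xi_k.\tag{11}$$
Let $\mathcal A_k$ be the event that $\|U_j-U^\circ\|^2\le R^2/\beta$ for all $j\le k$, and let $\mathcal A=\bigcap_k\mathcal A_k$. By (4) at $U^\circ$ and the maximal inequality for nonnegative supermartingales, $\mathcal A$ has probability at least $1-\beta$.

Fix $k$ and work on $\mathcal A_k$. Define a synchronous comparison sequence by $V_k=U_k$ and $V_{j+1}=V_j+hD(V_j)$. Its parameter $\Theta$ is at most $\Theta/\beta$. Theorem 2 gives
$$\operatorname{dist}(V_{k+N},\mathcal Z)\le d_k/2,\qquad N=\lceil C\Theta/(\beta h)\rceil\ge1/h\ge\varepsilon.$$
Put $Q=\Xi_k-\mathbb E_k\Xi_{k+N}$. By (5) and (11),
$$(1+2\varepsilon\sqrt p)\sum_{j=k}^{k+N-1}\mathbb E_k\|\Delta_j\|^2\le\frac{8Q}\alpha,\qquad\mathbb E_kH_{k+N}\le\frac{4Q}\alpha.\tag{12}$$

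Let $E_j=D_j-D(V_j)$. Lemma 1 gives $2\langle\hat U_j-V_j,E_j\rangle\le-\|E_j\|^2$. Hence
$$\mathbb E_j\|U_{j+1}-V_{j+1}\|^2\le\|U_j-V_j\|^2+2h\langle U_j-\hat U_j,E_j\rangle-(h-h^2)\|E_j\|^2+\mathbb E_j\|\Delta_j\|^2.$$
The cross term is at most $\frac12\sqrt p\sum_{t=1}^\varepsilon\|\Delta_{j-t}\|^2+2\varepsilon h^2p^{-1/2}\|E_j\|^2$. By Assumption 4, the total coefficient of $\|E_j\|^2$ is nonpositive. Add half of (10), sum over $j$, and use (12):
$$\mathbb E_k\|U_{k+N}-V_{k+N}\|^2\le\tfrac12H_k+8Q/\alpha.$$

Since $(a+b)^2\le\frac32a^2+3b^2$, it follows that
$$\Xi_k-Q=\mathbb E_k\Xi_{k+N}\le\tfrac34\Xi_k+16Q/\alpha.$$
Thus $Q\ge\alpha\Xi_k/68$. The sequence $\mathbb E[\Xi_k\mathbf 1_{\mathcal A_k}]$ starts at $d_0^2$, is nonincreasing, and contracts by $1-\alpha/68$ every $N$ steps. This proves the theorem. ∎

### E. Proof of Theorem 4

**(i)** *The instance.* Let $W$ be a large integer and $\nu=W^3$. Take $W^2$ layers of $\nu$ players each. Join all pairs of players in consecutive layers, and join one further player $o$ to everyone. Fix any $\kappa\ge1$ and set
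$$\kappa_{ij}=\kappa,\qquad\sigma_i=\sigma=\frac1{8\kappa\nu}\ \ (i\ne o),\qquad\sigma_o=\frac\sigma{W^2},\qquad\tau_i=1.$$
Let $\Omega_i=[0,1]$, $f_i=\frac12(x_i+1)^2$ and $A_i=1$. Let $b_o=\delta=\kappa\nu W^2$, and $b_i=0$ otherwise.

Assumption 3 holds with $\alpha=1/4$. We have $x^*=0$, and decisions that start at zero stay there. Note that $\nu/\sigma=8W\delta$.

Put $\lambda_0=\sigma\kappa/2=1/(16W^3)$. The edges at $o$ alone give $\|Gv\|^2\ge\lambda_0\|v-v_o\mathbf 1\|^2$. The centered layer index, extended by zero at $o$, has Rayleigh quotient $\lambda_0+O(W^{-4})$. Hence $\lambda_0\le\lambda\le C\lambda_0$.

*An approximate trajectory.* Fix a smooth nondecreasing function $g$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\varphi_k$ equal $g\big(2+(k/4-j)/W\big)$ on layer $j$, and $0$ at $o$. Define $\tilde U_k=(0,\tilde u_k,\tilde y_k)$ by
$$\tilde u_k=\varphi_k-\varphi_{k-1}\ge0,\qquad\tilde y_0=G\varphi_0,\qquad\tilde y_{k+1}=G(\varphi_k+\tilde u_k)+J(\tilde u_{k+1}-\tilde u_k).$$
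Then $P\tilde y_k=G\varphi_k$. For $0\le k\le W^2$, the transition of $\varphi_{k-1},\varphi_k,\varphi_{k+1}$ avoids the first two and the last two layers. A Riemann sum gives $c\delta\le\|\tilde u_k\|^2\le C\delta$.

The price predicted from $\tilde U_k$ is $[\pi]_+$, where on the layers
$$\pi=\tilde u_k+\tfrac1{16}\partial^2(\varphi_k+\tilde u_k)-\lambda_0(\varphi_k+\tilde u_k)$$
and $\partial^2$ is the second difference in $j$. By Taylor's formula, both $\tilde u_{k+1}-\tilde u_k$ and $\frac1{16}\partial^2\varphi_k$ equal $g''/(16W^2)+O(W^{-4})$. Also $\partial^2\tilde u_k=O(W^{-3})$. Hence $|[\pi]_+-\tilde u_{k+1}|\le CW^{-3}$ on every layer.

Outside at most $W+4$ layers we have $\tilde u_{k+1}=0$ and $\pi\in\{0,-\lambda_0\}$, so the error vanishes there. It also vanishes at $o$, because $\pi_o\le\sigma_o(\kappa\nu W^2-\delta)=0$. Consequently
$$\|T\tilde U_k-\tilde U_{k+1}\|^2\le2\|[\pi]_+-\tilde u_{k+1}\|^2\le C\frac\nu\sigma W^{-5}\le C\delta W^{-4}.$$

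*The true trajectory.* Start at $U_0=\tilde U_0$. Since $T$ is nonexpansive, $\|U_k-\tilde U_k\|\le CkW^{-2}\sqrt\delta$. Thus $d_k\ge\|u_k\|\ge c\sqrt\delta$ for $k\le cW^2$. The same bound holds for $\bar u_k=u_{k+1}$.

One balanced point has zero flow between layers and $y_{io}=\kappa\nu/(\nu+1)$ for all $i\ne o$. Comparing with it gives
$$d_0^2\le R^2\le\|\tilde u_0\|^2+C\kappa\nu^2/W+2\kappa\nu W^2\le C\delta.$$
Since $M=8(\nu+1)\delta$, we obtain $\Lambda\le CW^3$. Finally $\rho=\sigma$, so $\rho\Lambda\le C$ and $\Theta\le CW^2$. This proves (i).

*The error-bound constant.* Let $\chi$ be the indicator of the players other than $o$, and let $U=(0,0,-tG\chi)$ with $t>0$ small. Points of $\mathcal Z$ satisfy $\langle G\chi,y\rangle\ge0$, so $\operatorname{dist}(U,\mathcal Z)\ge t\sqrt{\lambda_0}\|\chi\|$. On the other hand, $\bar U-U=(0,t\lambda_0\chi,0)$, so $\|D(U)\|\le2t\lambda_0\|\chi\|$. This gives the bound $\gamma^2\ge1/(4\lambda_0)$ used in Section IV-D.

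**(ii)** Take one edge with $\kappa=\lambda/\rho\le\rho/4$, and set $\sigma_i=\rho$, $\tau_i=1$. Let $\Omega_i=[-1,1]$, $f_i=x_i^2/2$, $A_i=1$ and $b=(0,1)$. The gap is $\kappa\rho=\lambda$, and $x^*=0$, $\delta=1$. The function
$$t\mapsto t-\rho-\lambda+\frac\lambda{2t}+\Big(1-\frac\lambda2\Big)\frac{\rho t}{1-t}$$
tends to $+\infty$ as $t\downarrow0$. At $t=\kappa$ it is at most $\rho(\frac14-1+\frac12+\frac1{63})<0$. Let $t\in(0,\kappa)$ be a root, and put $w_k=a(1-t)^k$.

Consider states with $x_2=u_2=0$ and
$$x_1=-w_{k-1},\qquad u_1=w_{k-1}+\rho(w_{k-2}-w_{k-1}),\qquad(Py)_{12}=-\frac{\kappa w_k}{2t}.$$
The equation for $t$ says exactly that $\bar u_1=w_k$. For small $a>0$ we also have $\bar u_2=0$ and $\bar x=(-w_k,0)$. By (2), the next state has the same form with $k+1$ in place of $k$.

Start from $k=0$ with $y_0=Py_0$. As $a\to0$, we have $R^2\to1/(2\kappa)$ and $\Lambda\to2/\lambda$. This proves (ii).

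**(iii)** Use the costs, local sets and matrices $A_i$ of part (i), with $b=0$ and admissible $\tau_i$. Choose $\chi$ with $\Sigma\operatorname{div}G\chi=\lambda\chi$ and $\|\chi\|=1$. Start at $(0,\mathbf 1+a_0\chi,0)$ with $a_0\ne0$.

While the price projection is inactive, $u_k=\mathbf 1+a_k\chi$ and $Py_k=t_kG\chi$, where
$$a_{k+1}=(1-\lambda)a_k-\lambda t_k,\qquad t_{k+1}=t_k+a_{k+1}.$$
Each step multiplies $(1-\lambda)a_k^2+\lambda t_k^2$ by $1-\lambda$. Hence $|a_k|\le|a_0|$, and for small $a_0$ the projection never acts.

Points of $\mathcal Z$ have constant prices and divergence-free flows. Therefore
$$d_k^2\ge a_k^2+\lambda t_k^2\ge(1-\lambda)^{k+1}a_0^2=(1-\lambda)^{k+1}d_0^2.\qquad∎$$

The game in (iii) has no Slater point, but that is not the cause of the slow rate. If $\chi_i=0$ for some player, give that player $\Omega_i=[-1,1]$ and $f_i=\frac12(x_i-1)^2$. Then Slater's condition holds, the multiplier is unique and positive, and the trajectory is unchanged.
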